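# Leave-One-Out Predictive Inference with 1−α Coverage and Minimax Accuracy Under Feedback Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Under feedback covariate shift (FCS), the distribution of the test input is chosen using the training data. Prinster et al. (2023) claim that their JAW-FCS interval, which needs only $n$ leave-one-out fits, has coverage $1-2\alpha$ in this setting. We show that its coverage can be arbitrarily close to zero. We then prove a stronger guarantee than the one claimed, for a new interval built from the same fits. This tail-averaged jackknife (TAJ-FCS) has finite-sample coverage $1-\alpha$ for every learner and every absolutely continuous feedback rule, without sample splitting, a search over labels, or a stability assumption. If likelihood ratios are at most $B$ and the average leave-one-out instability is at most $\delta$, a suitably tuned TAJ-FCS disagrees with the training-conditional oracle interval with probability $O(\sqrt{B(\delta+1/n)})$. No method based on refitting subsets of the data improves this rate, even if it gives up validity.

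## 1. Introduction

**Uncertainty when the model chooses the test point** In model-guided design, a predictor trained on measured candidates decides which candidate to measure next. The next input therefore depends on the training sample, and it may fall where the predictor is least reliable. Fannjiang et al. (2022) named this situation feedback covariate shift and extended full conformal prediction to it. For a black-box learner, their method refits about $n$ models for each candidate label of each test point.

**What leave-one-out fits do not reveal** The correct conformal weight of a training point is its likelihood ratio under the design that would have resulted from exchanging it with the test point. That design depends on the unknown test label. JAW-FCS avoids the label by deleting the training point instead of exchanging it. However, the FCS model places no restriction on how these two designs are related, so the substitution needs a correction.

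**Validity and accuracy at leave-one-out cost** The errors in the weights of the training points cannot be observed. The corresponding errors for the test point can, because both its true likelihood ratio and its $n$ leave-one-out approximations are known. We show that correcting for these observable errors is enough. The same correction handles instability of the predictor and removes the factor of two. Table 1 compares the methods.

*Table 1. Predictive inference under FCS with a black-box learner.*

| Reference | Method | Coverage without stability | Refits | Design uses all data |
|---|---|---|---|---|
| Fannjiang et al. (2022) | Full conformal | $1-\alpha$ | $n+1$ per label and test point | ✓ |
| Tibshirani et al. (2019) | Weighted split | $1-\alpha$ | $0$ | ✗ |
| Prinster et al. (2023) | JAW-FCS | $1-2\alpha$ claimed; can be near $0$ | $n$ | ✓ |
| This paper | TAJ-FCS | $1-\alpha$ | $n$ | ✓ |

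We make the following contributions.

- We give a counterexample to the JAW-FCS guarantee (Proposition 3.1) and prove $1-\alpha$ coverage for TAJ-FCS at the same training cost (Theorem 3.2).
- We bound the distance from TAJ-FCS to the oracle interval (Theorem 4.1). We prove a matching lower bound in which the predictor is constant, so that all instability comes from feedback (Theorem 4.2).
- We extend the guarantee to fewer fits, deterministic intervals, designs that cannot be rerun, and multistep feedback (Section 5).

## 2. Background and Related Work

### 2.1. Feedback Covariate Shift

Fix $n\ge2$ and $\alpha\in(0,1)$. Write $N=n+1$ and $P=P_X\times P_{Y|X}$, with real labels. A *learner* maps a finite data sequence $D'$ to a predictor $\hat\mu_{D'}$. A *design* maps $D'$ to a probability density $w_{D'}$ with respect to $P_X$. Both maps are measurable, and neither has to be symmetric. Under FCS,

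$$
D=(Z_1,\dots,Z_n)\sim P^n,\qquad Z_N=(X_N,Y_N)\mid D\ \sim\ w_D(x)\,P(dx,dy). \tag{1}
$$

Let $D_{-j}$ be $D$ with its $j$th entry deleted, and abbreviate

$$
\hat\mu_{-j}=\hat\mu_{D_{-j}},\quad w_{-j}=w_{D_{-j}},\quad R_j=|Y_j-\hat\mu_{-j}(X_j)|,\quad W_j=w_{-j}(X_j).
$$

### 2.2. Conformal Prediction Under Shift

Tibshirani et al. (2019) introduced likelihood-ratio weighting for a fixed covariate shift. Fannjiang et al. (2022) treated (1), and Prinster et al. (2024) treated several rounds of feedback. The split method is valid under (1) when the calibration data are withheld from the design as well as from the learner.

### 2.3. Jackknife Methods and Stability

For exchangeable data, Barber et al. (2021) proved that the jackknife+ has coverage $1-2\alpha$ and that the more conservative jackknife-minmax has coverage $1-\alpha$. The jackknife-minmax is the closest ancestor of our method. Gasparin (2026) obtains $1-\alpha$ under exchangeability by running the jackknife+ at a random level spread over approximately $(0,2\alpha)$. Prinster et al. (2022) extended the jackknife+ to a fixed covariate shift.

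Stability yields training-conditional guarantees for jackknife methods with i.i.d. data (Steinberger & Leeb, 2023; Liang & Barber, 2023; Amann et al., 2023) and under a fixed shift (Pournaderi & Xiang, 2026). Known stability bounds can also replace the refitting in full conformal prediction (Ndiaye, 2022; Lee & Zhang, 2025). We use stability only to analyze accuracy.

### 2.4. JAW-FCS

At an input $x$, JAW-FCS puts mass proportional to $w_{-j}(x)W_j$ on $\hat\mu_{-j}(x)+R_j$, and mass proportional to $w_D(x)^2$ on $+\infty$. Its upper endpoint is the $1-\alpha$ quantile of this distribution. The lower endpoint is defined symmetrically. Theorem 3.1 of Prinster et al. (2023) asserts coverage $1-2\alpha$ under (1). Our references to that paper follow its submitted version.

## 3. TAJ-FCS: A Tail-Averaged Jackknife for FCS

We first show that the JAW-FCS interval has to be changed. All proofs are in Appendix A.

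**Proposition 3.1.** *For every $\alpha,\varepsilon\in(0,1)$ and all large $n$, there are a distribution $P$, a symmetric learner and a design $w_{D'}\propto\exp(\lambda\hat\mu_{D'})$, bounded by $4/\alpha$, for which JAW-FCS has coverage at most $\varepsilon$.*

Step 2.1 of the original proof takes the conditional probability that a point is the test point to be proportional to its weight with *two* of the $N$ points deleted. Under (1), the correct weight deletes only the point itself.

Our interval has two parameters, fixed in advance: an integer $m\in\{1,\dots,n\}$ and a ceiling $\Lambda\in[0,\alpha N]$. Denote the average of the $m$ smallest entries of a list by

$$
\operatorname{low}_m(v_j)=\min_{J\subseteq\{1,\dots,n\},\ |J|=m}\ \frac1m\sum_{j\in J}v_j .
$$

At an input $x$, put $a=w_D(x)$, $b_j=w_{-j}(x)$ and $\mu_j=\hat\mu_{-j}(x)$. Draw an independent $U\sim\mathrm{Unif}(0,1)$. Define a radius and two centers:

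$$
\hat q=\inf\Big\{t\ge0:\ ma+\sum_{j=1}^nW_j\mathbb 1\{R_j>t\}\le\alpha N-\Lambda\Big\}, \tag{2}
$$

$$
\begin{aligned}
\mu^+&=\inf\big\{v\in\mathbb R:\ \operatorname{low}_m\big(b_j\mathbb 1\{\mu_j\le v\}\big)\ge Ua\big\},\\
\mu^-&=\sup\big\{v\in\mathbb R:\ \operatorname{low}_m\big(b_j\mathbb 1\{\mu_j\ge v\}\big)\ge Ua\big\}.
\end{aligned} \tag{3}
$$

Here $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. Consider the real intervals

$$
I=[\mu^--\hat q,\ \mu^++\hat q],\qquad I_0=\big[\min_j(\mu_j-R_j),\ \max_j(\mu_j+R_j)\big].
$$

The TAJ-FCS interval is

$$
\widehat C(x)=\begin{cases}I\cap I_0,&0<a\le\Lambda,\\ I,&a>\Lambda.\end{cases} \tag{4}
$$

When $a=0$, which has probability zero under (1), we set $\widehat C(x)=I=\mathbb R$.

**Theorem 3.2.** *Under (1), for every $P$, every learner, every design and every choice of $m$ and $\Lambda$ as above,*

$$
\mathbb P\{Y_N\in\widehat C(X_N)\}\ge1-\alpha .
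$$

*Remark 3.3.* The interval uses the same inputs as JAW-FCS, so $n$ refits serve any number of test points. Sorting and bisection give its endpoints in $O(n\log n)$ operations. It is bounded whenever $0<w_D(x)\le\Lambda$, however unstable the learner and design are.

*Remark 3.4.* If all leave-one-out predictions and weights at $x$ agree with the full-data ones, then $\mu^-=\mu^+=\hat\mu_D(x)$ for every $U$. The randomization therefore matters only where the fits disagree. It acts like the acceptance step of rejection sampling; compare the randomized Markov inequality of Ramdas & Manole (2023). With no shift, $m=1$ and $\Lambda=0$, interval (4) is the jackknife-minmax. A larger $m$ limits the effect of a few atypical fits, at the price of counting the test point $m$ times in (2).

## 4. Statistical Efficiency

### 4.1. Distance to the Oracle Interval

Suppose that $Y\mid X=x$ has a Lebesgue density bounded by $L$ for every $x$. Define

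$$
F_D(t)=\int w_D(x)\,\mathbb 1\{|y-\hat\mu_D(x)|>t\}\,dP(x,y).
$$

Let $q^*$ be the smallest solution of $F_D(q^*)=\alpha$. The *oracle interval* $C^*(x)=[\hat\mu_D(x)-q^*,\hat\mu_D(x)+q^*]$ uses the full-data predictor and has coverage exactly $1-\alpha$ given $D$. We measure a prediction set $C$ by

$$
\mathcal R(C)=\mathbb P\{Y_N\in C(X_N)\,\triangle\,C^*(X_N)\}.
$$

This quantity bounds $\mathbb E\,|\mathbb P\{Y_N\in C(X_N)\mid D\}-(1-\alpha)|$. It therefore controls both conservativeness and training-conditional coverage error.

The joint instability of the learner and design is measured by

$$
d(D,D')=\int\Big(|w_D-w_{D'}|+2L\min(w_D,w_{D'})\,|\hat\mu_D-\hat\mu_{D'}|\Big)\,dP_X .
$$

Let $\mathcal P(B,L,\delta)$ be the class of triples (distribution, learner, design) that satisfy the density bound, have all likelihood ratios at most $B$, and have $\mathbb E\,d(D,D_{-j})\le\delta$ for each $j$. Necessarily $B\ge1$. Put

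$$
r=\sqrt{B(\delta+1/n)} .
$$

**Theorem 4.1.** *Suppose $B\le\alpha N$ and take $\Lambda=B$. Throughout $\mathcal P(B,L,\delta)$, the interval $\widehat C(X_N)$ is almost surely bounded, and*

$$
\mathcal R(\widehat C)\le\frac{n\delta}{m}+\frac{(m+2)B}{n}+38r . \tag{5}
$$

*In particular, if $r\le\sqrt\alpha$, then $m=\lceil nr/B\rceil$ gives $\mathcal R(\widehat C)\le43r$.*

For example, take $w_{D'}\propto\exp(\lambda\hat\mu_{D'})$ with $\lambda\ge0$ and predictions in $[0,1]$. Suppose that deleting a point changes the predictor by at most $\epsilon$ in supremum norm. Then we may take $B=e^\lambda$ and $\delta=e^{2\lambda\epsilon}-1+2L\epsilon$. For fixed $\lambda$ and $L$, a learner with $\epsilon=O(1/n)$ gives $\mathcal R(\widehat C)=O(n^{-1/2})$ with $m\asymp\sqrt n$.

### 4.2. A Matching Lower Bound

A *subset wrapper* is a measurable, possibly randomized rule that produces a prediction set from $D$, $X_N$, $P_X$ and the functions $(\hat\mu_{D'},w_{D'})$ for all $2^n$ subsequences $D'$ of $D$. It may know $\alpha,B,L,\delta$, and it need not be valid. Examples include JAW-FCS, weighted cross-validation methods and TAJ-FCS. Full conformal prediction is excluded because it trains on imputed labels.

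**Theorem 4.2.** *For $B\ge2$, $L>0$ and $\delta\ge0$, every subset wrapper $C$ satisfies*

$$
\sup_{\mathcal P(B,L,\delta)}\mathcal R(C)\ge\frac{\alpha(1-\alpha)}{46}\min(1,r).
$$

*This holds even when the learner is identically zero and the design is symmetric.*

For fixed $\alpha$, the minimax error of subset wrappers is thus of order $\min(1,r)$, jointly in $n$, $B$ and $\delta$. Requiring $1-\alpha$ coverage under all feedback rules and allowing only $n$ refits costs at most a constant factor.

## 5. Further Relaxations

### 5.1. Fewer Fits, No Randomization and Approximate Weights

**Corollary 5.1.** *Assume (1).*

*(i) Use only the last $K$ leave-one-out fits, replacing $n$ by $K$ and $N$ by $K+1$ in the construction. Coverage is at least $1-\alpha$, even if $m$ and $\Lambda$ are chosen using the first $n-K$ points.*

*(ii) Fix $\gamma\in(0,1)$, run the method at level $\gamma\alpha$, and set $U=\gamma$. This deterministic interval has coverage at least $1-\alpha$.*

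*(iii) Compute $b_j$ and $W_j$ by applying any fixed nonnegative working rule to $D_{-j}$. Replace $a$ by any nonnegative estimate $\hat w_D(x)$. Coverage is at least $1-\alpha-\mathbb E\int(w_D-\hat w_D)_+\,dP_X$.*

By (iii) with $\hat w_D=w_D$, the true design never has to be rerun. An engineer may choose it after inspecting the data, provided that its realized likelihood ratio is recorded. The error term parallels the bound of Lei & Candès (2021) for weighted conformal prediction.

### 5.2. Multistep Feedback

Now let every point be chosen adaptively by a known design:

$$
Z_t\mid Z_{1:t-1}\sim w_{Z_{1:t-1}}(x)\,P(dx,dy),\qquad t=1,\dots,N. \tag{6}
$$

For a sequence of length $n$, put $f(z_{1:n})=\prod_{t\le n}w_{z_{1:t-1}}(x_t)$. For a sequence $z$ of length $N$, put

$$
H(z)=\frac1N\sum_{i=1}^Nf(z_{-i})\,w_{z_{1:i-1}}(x_i),\qquad \kappa_i(z)=\frac{f(z_{-i})}{H(z)} .
$$

Draw an independent uniform position $T\in\{1,\dots,N\}$, in the spirit of the random swap of Barber et al. (2023). For a candidate label $y$, form $z$ by inserting $(x,y)$ into $D$ at position $T$. If $H(z)=0$, retain $y$. Otherwise, multiply $a$ and every $b_j$ by $\kappa_T(z)$, and multiply each $W_j$ by the factor $\kappa$ at the position now occupied by $Z_j$. Retain $y$ if it lies in the resulting interval (4).

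**Theorem 5.2.** *Under (6), the retained set contains $Y_N$ with probability at least $1-\alpha$.*

The learner is still refitted only $n$ times, but the factors $\kappa_i$ require additional evaluations of the design. If the designs used for the training points read labels, these evaluations depend on $y$. We claim no accuracy rate under (6).

## 6. Conclusion

The $n$ leave-one-out fits used by JAW-FCS suffice for $1-\alpha$ coverage under arbitrary feedback covariate shift, and for the minimax accuracy among subset wrappers. Coverage holds for every $m$, but the optimal rate uses randomization and requires the order of $\delta$ to be known. We leave open whether a deterministic or tuning-free method can attain both properties. The lower bound concerns a class that constrains stability only between sample sizes $n$ and $n-1$, and stronger assumptions may permit faster rates. We have not evaluated the method empirically.

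## A. Proofs

### A.1. Preliminaries

For $a>0$ and a label $y$, define

$$
G^\pm=\operatorname{low}_m\big(b_j\mathbb 1\{\pm(y-\mu_j)>\hat q\}\big),\qquad G=\max(G^+,G^-).
$$

The function of $v$ defining $\mu^+$ is a nondecreasing, right-continuous step function. When $\hat q<\infty$, its left limit at $y-\hat q$ is $G^+$. Hence $y>\mu^++\hat q$ if and only if $G^+\ge Ua$. The lower endpoint is handled in the same way, which gives

$$
a\,\mathbb P_U\{y\notin I\}=\min(a,G). \tag{7}
$$

When $\hat q=\infty$, both sides vanish.

The following lemma is deterministic apart from $U$. It requires no relation between the true weights $a_i$ and their approximations $b_{ij}$.

**Lemma A.1.** *For distinct $i,j\in\{1,\dots,N\}$, let $a_i,b_{ij}\ge0$ and $y_i,\mu_{ij}\in\mathbb R$ be arbitrary. Put $R_{ij}=|y_i-\mu_{ij}|$. For each $i$, let $q_i,I_i,I_{0,i},C_i$ be the outputs of (2)–(4) with inputs*

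$$
a=a_i,\qquad (b_j,\mu_j,W_j,R_j)=(b_{ij},\mu_{ij},b_{ji},R_{ji}),\quad j\ne i.
$$

*Then at most one index has $y_i\notin I_{0,i}$, and $\pi_i=\mathbb P_U\{y_i\notin C_i\}$ satisfies $\sum_ia_i\pi_i\le\alpha N$.*

*Proof.* Put $M=\alpha N-\Lambda$ and $c_i=a_i\mathbb P_U\{y_i\notin I_i\}$. Outside $S=\{i:a_i>0,\ q_i<\infty\}$ we have $c_i=0$. For $i\in S$, the infimum in (2) is attained and $c_i\le a_i$, so

$$
mc_i+\sum_{j\ne i}b_{ji}\mathbb 1\{R_{ji}>q_i\}\le M. \tag{8}
$$

By (7) and monotonicity of $\operatorname{low}_m$,

$$
c_i\le\operatorname{low}_m\big(b_{ij}\mathbb 1\{R_{ij}>q_i\}:j\ne i\big). \tag{9}
$$

If $|S|\le m$, then (8) gives $\sum_ic_i\le M$. Otherwise, let $J$ consist of $m$ indices of $S$ with the smallest radii. For $i\in S\setminus J$, (9) gives

$$
c_i\le\frac1m\sum_{j\in J}b_{ij}\mathbb 1\{R_{ij}>q_i\}\le\frac1m\sum_{j\in J}b_{ij}\mathbb 1\{R_{ij}>q_j\}.
$$

Sum over $i\in S\setminus J$, add the terms indexed by $J$, and apply (8) to each $j\in J$:

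$$
\sum_{i\in S}c_i\le\frac1m\sum_{j\in J}\Big(mc_j+\sum_{i\ne j}b_{ij}\mathbb 1\{R_{ij}>q_j\}\Big)\le M .
$$

Finally, $y_i\notin I_{0,i}$ implies $R_{ij}>R_{ji}$ for every $j\ne i$. Two indices cannot both have this property. Since $I_{0,i}$ is used only when $a_i\le\Lambda$, we obtain $\sum_ia_i\pi_i\le M+\Lambda=\alpha N$. ∎

### A.2. Proof of the Counterexample (Proposition 3.1)

Let $X\sim\mathrm{Bernoulli}(p)$ with $p=\alpha/4$, and let $Y=X$. The learner is a regression stump with minimum splitting size $n$. It returns the two group means if it receives at least $n$ points and sees both inputs, and the overall mean otherwise. Take

$$
w_{D'}=e^{\lambda\hat\mu_{D'}}\Big/\int e^{\lambda\hat\mu_{D'}}\,dP_X\ \le\ 1/p .
$$

Let $k=\sum_{j\le n}Y_j$. The event $1\le k\le\alpha n/3$ has probability tending to one. On this event $\hat\mu_D(x)=x$, so

$$
\mathbb P\{Y_N=1\mid D\}=\frac{pe^\lambda}{1-p+pe^\lambda}.
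$$

Every leave-one-out predictor is constant, so $w_{-j}\equiv1$. Each of the $n-k$ indices with $Y_j=0$ has $\hat\mu_{-j}(x)+R_j=2k/(n-1)$, which is below $1$ for $n\ge4$. Their total normalized JAW-FCS weight is at least $(n-k)/(n+p^{-2})$, which exceeds $1-\alpha$ for large $n$. The upper endpoint is therefore below $1$, wherever the remaining mass is placed.

The limit superior of the coverage is at most $(1-p)/(1-p+pe^\lambda)$. This is below $\varepsilon$ for large $\lambda$. ∎

### A.3. Proof of TAJ-FCS Coverage (Theorem 3.2)

We use the leave-two-out arrangement of Barber et al. (2021).

(a) Fix a sequence $z=(z_1,\dots,z_N)$. Let $z_{-i}$ and $z_{-ij}$ denote the sequences obtained by deleting the indicated entries and preserving order. Thus $z_{-ij}=z_{-ji}$.

(b) Set $a_i=w_{z_{-i}}(x_i)$, $b_{ij}=w_{z_{-ij}}(x_i)$ and $\mu_{ij}=\hat\mu_{z_{-ij}}(x_i)$.

*Step 1: Identifying the intervals.* With these inputs, $C_i$ in Lemma A.1 is the TAJ-FCS interval trained on $z_{-i}$ and evaluated at $x_i$. In particular, $a_i\pi_i$ is the same function of $(z_{-i},z_i)$ for every $i$.

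*Step 2: Changing measure.* By (1), the miscoverage probability is $\int a_N\pi_N\,dP^N$. Under $P^N$, the law of $(z_{-i},z_i)$ does not depend on $i$. Lemma A.1 therefore gives

$$
\mathbb P\{Y_N\notin\widehat C(X_N)\}=\int\frac1N\sum_{i=1}^Na_i\pi_i\,dP^N\le\alpha .\qquad∎
$$

If all likelihood ratios are at most $B$, the same averaging and the first assertion of Lemma A.1 give

$$
\mathbb P\{Y_N\notin I_0\}\le B/N. \tag{10}
$$

### A.4. Proof of the Accuracy Bound (Theorem 4.1)

We begin with two setup steps. All norms are in $L^1(P)$.

(a) For a threshold function $t(x)\in[0,\infty]$, define

$$
g^\pm_{D,t}(x,y)=w_D(x)\mathbb 1\{\pm(y-\hat\mu_D(x))>t(x)\},\qquad g_{D,t}=g^+_{D,t}+g^-_{D,t}.
$$

For any two datasets,

$$
\|g^+_{D,t}-g^+_{D',t}\|+\|g^-_{D,t}-g^-_{D',t}\|\le d(D,D'). \tag{11}
$$

To see this, fix $x$ and first replace the larger weight by the smaller. The two tails are disjoint, so this costs at most $|w_D(x)-w_{D'}(x)|$ in total. Then change the predictor. Each tail changes by an interval of conditional probability at most $L|\hat\mu_D(x)-\hat\mu_{D'}(x)|$. Integrating over $x$ proves (11).

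(b) Each $F_D$ is continuous and nonincreasing, with $F_D(0)=1$ and $F_D(\infty)=0$. By (11), $\sup_t|F_D(t)-F_{D'}(t)|\le d(D,D')$. Put $d_j=d(D,D_{-j})$ and $\bar d=n^{-1}\sum_jd_j$, so that $\mathbb E\bar d\le\delta$.

*Step 1: Replacing the two centers by the full-data predictor.* Write $\hat q(x)$ for the radius (2), and let $C^\circ(x)=[\hat\mu_D(x)-\hat q(x),\hat\mu_D(x)+\hat q(x)]$. Fix $D$ and $(x,y)$ with $a>0$. The value $g=g_{D,\hat q}(x,y)$ is $0$ if $y\in C^\circ(x)$ and $a$ otherwise. By (7),

$$
a\,\mathbb P_U\{y\in I\triangle C^\circ(x)\}=|\min(a,G)-g|\le|G-g| .
$$

We have $g=\max(g^+_{D,\hat q},g^-_{D,\hat q})$ at $(x,y)$. Also, $|\operatorname{low}_m(v_j)-v|\le m^{-1}\sum_j|v_j-v|$ for every real $v$. Hence

$$
|G-g|\le\frac1m\sum_{j=1}^n\sum_\pm\big|g^\pm_{D_{-j},\hat q}(x,y)-g^\pm_{D,\hat q}(x,y)\big| .
$$

Integrate, apply (11) for fixed $D$, and then use (10):

$$
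\mathbb P\{Y_N\in\widehat C(X_N)\triangle C^\circ(X_N)\}\le\frac{n\delta}m+\frac BN . \tag{12}
$$

*Step 2: A variance bound.* We adapt the covariance argument of Rogers & Wagner (1978) and Devroye & Wagner (1979). Set

$$
V_j=F_{D_{-j}}(R_j),\qquad \Psi(v)=\frac1n\sum_jW_j\mathbb 1\{V_j\le v\}.
$$

We claim that for each $v\in(0,1)$,

$$
\mathbb E(\Psi(v)-v)^2\le\sigma^2:=B/n+4B\delta . \tag{13}
$$

For any dataset $A$, let $t_A$ be the smallest solution of $F_A(t_A)=v$, and put $h_A=g_{A,t_A}$. Then $\int h_A\,dP=v$, and (11) gives

$$
\|h_A-h_{A'}\|\le\|g_{A,t_A}-g_{A',t_A}\|+|F_{A'}(t_A)-v|\le2d(A,A'). \tag{14}
$$

Almost surely, $\Psi(v)-v=n^{-1}\sum_j\xi_j$, where $\xi_j=h_{D_{-j}}(Z_j)-v$. These variables satisfy $\mathbb E[\xi_j\mid D_{-j}]=0$, $|\xi_j|\le B$ and $\mathbb E\xi_j^2\le B$.

Fix $j\ne k$. Form $A'$ from $D_{-j}$ by replacing $Z_k$ with an independent copy $Z_k'$, and put $\xi_j'=h_{A'}(Z_j)-v$. Since $\xi'_j$ is a function of $(D_{-k},Z_k')$, we have $\mathbb E[\xi_j'\xi_k]=0$. Since $Z_j$ is independent of $(D_{-j},A')$,

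$$
|\mathbb E[\xi_j\xi_k]|\le B\,\mathbb E|\xi_j-\xi_j'|=B\,\mathbb E\|h_{D_{-j}}-h_{A'}\| .
$$

Now insert $Z_k'$ into $D_{-j}$ immediately after $Z_k$. The result has law $P^n$, and each of $D_{-j}$ and $A'$ arises from it by deleting one fixed position. By (14) and the triangle inequality, $\mathbb E\|h_{D_{-j}}-h_{A'}\|\le4\delta$. Summing the variances and covariances proves (13).

*Step 3: Accuracy of the weighted quantiles.* Define

$$
\widehat F(t)=\frac1n\sum_jW_j\mathbb 1\{R_j>t\},\qquad q_\beta=\inf\{t\ge0:\widehat F(t)\le\beta\}.
$$

We show that, for every real $\beta\le\alpha$,

$$
\mathbb E\big(F_D(q_\alpha)-\alpha\big)_+\le19r,\qquad \mathbb E\big(\beta-F_D(q_\beta)\big)_+\le19r . \tag{15}
$$

Fix $u>0$ and work on the event $8B\bar d\le u^2$. Call $j$ *regular* if $d_j\le u/2$. Regular indices satisfy $|V_j-F_D(R_j)|\le u/2$ by (b). The other indices satisfy

$$
\frac1n\sum_{j:\,d_j>u/2}W_j\le\frac{2B\bar d}u\le\frac u4 .
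$$

Suppose that $F_D(q_\alpha)>\alpha+u$. A regular index with $V_j\le\alpha+u/2$ has $F_D(R_j)<F_D(q_\alpha)$, and hence $R_j>q_\alpha$. Therefore

$$
\Psi(\alpha+u/2)\le\widehat F(q_\alpha)+u/4\le\alpha+u/4 .
$$

Suppose instead that $F_D(q_\beta)<\beta-u$. Then $\beta>u$ and $0<q_\beta<\infty$. Taking a left limit in the definition of $q_\beta$ gives $n^{-1}\sum_jW_j\mathbb 1\{R_j\ge q_\beta\}\ge\beta$. Each regular index in this sum has $V_j\le\beta-u/2$. Therefore

$$
\Psi(\beta-u/2)\ge\beta-u/4 .
$$

In each case, $|\Psi(v)-v|\ge u/4$ at a nonrandom $v\in(0,1)$. By (13), each of the two deviation events has probability at most

$$
\mathbb P\{8B\bar d>u^2\}+\min(1,16\sigma^2/u^2).
$$

The integral over $u>0$ is $\mathbb E\sqrt{8B\bar d}+8\sigma$. Jensen's inequality and $\sigma\le2r$ bound it by $(\sqrt8+16)r\le19r$. This proves (15).

*Step 4: Comparison with the oracle.* We have $\hat q(x)=q_{\beta(x)}$, where $\beta(x)=(\alpha N-B-mw_D(x))/n$. Put $\beta_0=\alpha-(m+1)B/n$. Since $B\ge1$, we have $\beta_0\le\beta(x)\le\alpha$, and so $q_\alpha\le\hat q(x)\le q_{\beta_0}$.

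A label in $C^\circ(x)\triangle C^*(x)$ thus has absolute residual in $(q_\alpha,q^*]$ or in $(q^*,q_{\beta_0}]$. By (15),

$$
\begin{aligned}
\mathbb P\{Y_N\in C^\circ(X_N)\triangle C^*(X_N)\}
&\le\mathbb E(F_D(q_\alpha)-\alpha)_++\mathbb E(\alpha-F_D(q_{\beta_0}))_+\\
&\le38r+(m+1)B/n .
\end{aligned}
$$

Adding (12) proves (5). Boundedness follows from $\widehat C(X_N)\subseteq I_0$.

If $r\le\sqrt\alpha$, then $B\le\alpha n$ and $m=\lceil nr/B\rceil\le n$. For this $m$, we have $n\delta/m\le B\delta/r\le r$ and $(m+2)B/n\le r+3r^2\le4r$. The total is at most $43r$. ∎

### A.5. Proof of the Lower Bound (Theorem 4.2)

Take the zero learner. After rescaling labels, we may assume $L=1$. If the test label given $D$ has law $(1-\eta)\mathrm{Unif}[0,1]+\eta\,\mathrm{Unif}[1,2]$ with $\eta<\alpha$, then the oracle radius is

$$
q(\eta)=\frac{1-\alpha}{1-\eta}<1. \tag{16}
$$

Steps 1 and 2 use a parity construction. Related devices appear in Kearns & Ron (1999) and Bian & Barber (2023). See Luo & Barber (2024) for other limits on black-box evaluation.

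*Step 1: A family of stable designs.* Suppose $\delta>0$, since otherwise Step 3 suffices. Put $\rho=\frac\alpha2\min(1,\sqrt{B\delta})$. The input space is $\{o,\dagger\}\cup A$, where $A=\{1,\dots,2n\}\times\{\pm1\}$ consists of $2n$ pairs. Give $o$ mass $2(1-\rho)/B$, spread mass $2\rho/B$ uniformly over $A$, and give the rest to $\dagger$.

The family is indexed by $\theta\in\{\pm1\}^{2n}$ and $\tau\in\{\pm1\}$. Labels are $\mathrm{Unif}[1,2]$ at the inputs $(l,\theta_l)$ and $\mathrm{Unif}[0,1]$ elsewhere.

Let $w^0$ equal $B/2$ on $\{o\}\cup A$ and $0$ at $\dagger$. Call a dataset $D'$ *active* if it has at least $n-1$ points and an even number of them have inputs in $A$. For inactive $D'$, set $w_{D'}=w^0$. For active $D'$, modify $w^0$ on each pair $l$ that $D'$ has not visited, by setting

$$
w_{D'}(l,e)=B\,\mathbb 1\{e=\tau\theta_l\}.
$$

This defines a symmetric design bounded by $B$.

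Deleting from $D$ a point outside $A$ leaves the design unchanged. Deleting a point in $A$ flips the parity, so one of the two designs is $w^0$. Their $L^1$ distance is then at most $(B/2)P_X(A)=\rho$. Hence

$$
\mathbb E\,d(D,D_{-j})\le2\rho^2/B\le\delta,
$$

and the whole family lies in $\mathcal P(B,1,\delta)$.

*Step 2: The direction of the feedback is hidden.* Draw $\theta$ and $\tau$ independently and uniformly. Since $P_X(A)\le1/2$, the sample $D$ is active with probability

$$
\tfrac12\big(1+(1-2P_X(A))^n\big)\ge\tfrac12 .
$$

Condition on training inputs for which $D$ is active. Every subsequence of $D$ then has design $w^0$ or $w_D$, and the training inputs determine which. At the test input $o$, the wrapper's output is therefore a function of its random seed, the training labels, and the products $\tau\theta_l$ for unvisited pairs. The labels involve only the $\theta_l$ of visited pairs. For either value of $\tau$, the products are uniform signs independent of the labels. Thus $C(o)$ is conditionally independent of $\tau$.

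Let $\eta_\tau$ be the design probability of the inputs with labels in $[1,2]$. It is determined by $\tau$ and the training inputs. Each pair has design mass $\rho/(2n)$, and at least $n$ pairs are unvisited. Hence $\eta_+-\eta_-\ge\rho/2$ and $\eta_+\le\rho<\alpha$. By (16),

$$
q(\eta_+)-q(\eta_-)\ge(1-\alpha)\rho/2 .
$$

Each label between these two radii lies in exactly one of the two oracle intervals. It therefore belongs to $C(o)\triangle C^*(o)$ with conditional probability $1/2$. The test input equals $o$ with probability $1-\rho\ge1/2$ regardless of $(D,\theta,\tau)$, and its label is then uniform on $[0,1]$. The average of $\mathcal R(C)$ over the family is at least

$$
\frac12\cdot\frac12\cdot\frac12\cdot\frac{(1-\alpha)\rho}2=\frac{\alpha(1-\alpha)}{32}\min(1,\sqrt{B\delta}). \tag{17}
$$

*Step 3: Sampling error.* Use the input space $\{o,\dagger\}$, with $P_X(o)=1/B$ and the fixed design $w=B\mathbb 1\{x=o\}$. Labels at $\dagger$ are $\mathrm{Unif}[0,1]$. At $o$, use the mixture preceding (16), with parameter

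$$
\eta_0=\alpha/2\quad\text{or}\quad\eta_1=\alpha/2+\rho',\qquad \rho'=\tfrac\alpha4\min(1,\sqrt{B/n}).
$$

The Kullback–Leibler divergence of the second training law from the first is at most

$$
\frac nB\cdot\frac{\rho'^2}{\eta_0(1-\eta_0)}\le\frac\alpha4 .
$$

By Pinsker's inequality, their total variation distance is at most $1/2$. For any fixed set $C(o)$, the two probabilities of disagreement with the respective oracles sum to at least

$$
(1-\eta_1)\big(q(\eta_1)-q(\eta_0)\big)\ge(1-\alpha)\rho'.
$$

Integrate against the minimum of the two training laws, which has mass at least $1/2$. One of the two values of $\mathcal R(C)$ must be at least

$$
\frac{(1-\alpha)\rho'}4=\frac{\alpha(1-\alpha)}{16}\min(1,\sqrt{B/n}). \tag{18}
$$

Finally, $\max(\sqrt{B\delta},\sqrt{B/n})\ge r/\sqrt2$ and $32\sqrt2<46$. Combining (17) and (18) proves the theorem. ∎

### A.6. Proofs for the Relaxations

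**Corollary 5.1.** For (i), condition on the first $n-K$ points and regard prepending them as part of the learner and design. The argument of Appendix A.3 applies with sample size $K$.

For (ii), the interval grows with $U$. A label excluded at $U=\gamma$ is therefore excluded for all $U\le\gamma$. The deterministic miscoverage is at most $1/\gamma$ times the randomized miscoverage, which is at most $\gamma\alpha$.

For (iii), let $\pi$ be the exclusion probability over $U$ for the modified interval. Lemma A.1 allows arbitrary nonnegative weights, so the averaging in Appendix A.3 gives $\int\hat w_D(x_N)\pi\,dP^N\le\alpha$. The claim follows from $w_D\pi\le\hat w_D\pi+(w_D-\hat w_D)_+$. ∎

**Theorem 5.2.** Each function $f(z_{-i})w_{z_{1:i-1}}(x_i)$ integrates to one under $P^N$: integrate out $z_i$ first, and then use that $f$ is a density. Hence $\int H\,dP^N=1$.

Define $a_i,b_{ij},\mu_{ij}$ as in Appendix A.3, and insert the true test point at position $T$. With respect to counting measure times $P^N$, the pair $(T,z)$ has density $N^{-1}f(z_{-i})a_i$ at $(i,z)$.

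On $\{H>0\}$, the interval used when $T=i$ is the interval $C_i$ of Lemma A.1 with weights $\kappa_ia_i$ and $\kappa_ib_{ij}$. Let $\pi_i$ be its exclusion probability. No label is excluded when $H=0$, so the miscoverage equals

$$
\int_{\{H>0\}}H(z)\,\frac1N\sum_{i=1}^N\kappa_ia_i\pi_i\,dP^N\le\alpha\int H\,dP^N=\alpha .\qquad∎
$$
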